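# Equilibrium Abatement Schedules for a Shared Carbon Budget: How Ratcheting Down Can Avert the Tragedy of the Commons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule that emission rates may never increase cannot benefit a single entity drawing on a stochastic carbon budget. We ask what the rule does when $N\ge2$ identical entities share one Brownian budget, observe only its path, and use pure strategies. We find all symmetric Nash equilibria in threshold strategies in closed form. When the emission capacity is large, any abatement in them begins with one collective cut and continues without further jumps. Apart from a borderline case, an explicit inequality decides whether any symmetric equilibrium, however path-dependent, abates at all. For non-negative drift, an initial budget above an explicit level, and capacity tending to infinity, we determine the best total payoff over all equilibria up to an additive $3\sigma/\sqrt{2q}$, where $\sigma$ is the volatility and $q$ the discount rate. This payoff approaches the cooperative optimum as $\sigma\to0$. In the same large-capacity limit, exempting two or more entities from the rule drives the depletion time to zero in every equilibrium.

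## 1. Introduction

Climate agreements ask their parties not to reverse reductions once they have been made. Albrecher and Muler [2] recently studied the cost of such a rule. In their model an entity emits from a budget that follows a Brownian motion with drift $\mu$ and volatility $\sigma$. Until depletion it earns its emission rate plus a reward $\Lambda$, discounted at rate $q$. The rate is bounded by $\bar c$ and must be non-increasing. The optimal policy lowers the rate at record lows of the budget, and in their examples it loses little against the unconstrained optimum of Thonhauser and Albrecher [15]. For the opposite constraint in dividend problems, see Albrecher et al. [1].

For one entity the constraint can only be a cost. A carbon budget, however, is usually shared, and then it is natural to ask whether the constraint has a positive value. We study this question for $N$ entities of the kind considered in [2] that draw on the same budget. There are no quotas or transfers, and nobody observes the emissions of the others.

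Without the constraint and with $\Lambda=0$, this is De Finetti's problem with competition, for which Ekström and Lindensjö [7] constructed threshold equilibria. In a deterministic model, Reinganum and Stokey [12] showed that a common resource is exhausted almost at once when extraction plans can be revised quickly, and that commitment to entire paths prevents this. Sannikov and Skrzypacz [14] showed how flexible actions and Brownian monitoring defeat collusion.

Irreversibility is often an obstacle to cooperation, because it limits punishments. It forces gradualism in Lockwood and Thomas [11], and together with noisy monitoring it destroys cooperation in Guéron [9]. The work closest in spirit to ours is Battaglini et al. [5]. In their deterministic public good game, irreversibility removes bad Markov steady states and essentially leaves the best one of the reversible game. See also Ferrari et al. [8] for irreversible contributions under uncertainty, and Barrett [4] for the idea that a catastrophic threshold can turn a climate dilemma into a coordination problem.

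In the present model the constraint can create equilibria that are far better than every equilibrium of the unconstrained game. Let $\mu\ge0$, let $x$ be the initial budget, and put $\Theta=\mu+N\Lambda$. No strategy profile has a total payoff above $x+\Theta/q$. As $\bar c\to\infty$, we prove the following for all pure-strategy Nash equilibria, including asymmetric and path-dependent ones.

- If two or more entities are exempt from the constraint, the limiting total payoff is at most $x$ (Theorem 6.1).
- If all are bound, the best total payoff is
$$x-z_0+\frac{\big(\Theta-(N-1)\sigma\sqrt{2q}\big)^+}{q}$$
up to an error of at most $3\sigma/\sqrt{2q}$, provided $x\ge z_0+2\sigma/\sqrt{2q}$ (Corollary 5.2). The level $z_0$ is explicit and vanishes as $\sigma\to0$. The error bound does not depend on $N$, $\mu$, $\Lambda$ or $x$.

For every drift and every finite capacity, we also find all symmetric threshold equilibria (Theorem 3.3). Except in one borderline case, we decide whether any symmetric equilibrium abates (Theorem 4.1). For $\mu\ge0$ and large $\bar c$, the dividing line is
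$$\mu+N\Lambda=\sigma\sqrt{2q(N^2-1)}.$$

The reason the constraint helps is as follows. An unconstrained entity pauses when the budget is scarce and emits heavily when it has recovered, so that no reserve builds up. Under the constraint, an entity can emit after a recovery only if it kept emitting through the scarcity, which puts its own future income at risk.

Section 2 sets up the game and derives first-order conditions. Section 3 treats threshold equilibria, and Section 4 gives the criterion for abatement. In Section 5 we bound the payoff of arbitrary equilibria, and in Section 6 we allow exemptions. Section 7 gives a numerical example and Section 8 concludes. Three proofs are placed in an appendix.

## 2. Model and basic results

Fix $N\ge2$, $\mu\in\mathbb R$, $\Lambda\ge0$ and $\sigma,q,\bar c,x>0$. Let $X$ be the coordinate process on the space of continuous paths starting at $x$, with its right-continuous filtration $(\mathcal F_t)$. A *strategy* is a progressively measurable process with values in $[0,\bar c]$. Let $\Pi$ be the set of *ratcheting-down* strategies, those with non-increasing and right-continuous paths.

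For a profile $(C^1,\dots,C^N)$, write $S_t=\sum_iC^i_t$ for the total rate. By Girsanov's theorem there is a unique law $\mathbb P$ under which
$$dX_t=(\mu-S_t)\,dt+\sigma\,dW_t$$
for a Brownian motion $W$. The laws of different profiles are equivalent on each $\mathcal F_t$, and we add these common null sets to the filtration. Put
$$M_t=\min_{u\le t}X_u,\qquad \tau_m=\inf\{t:X_t\le m\},\qquad \tau=\tau_0 .$$
The payoff of entity $i$ and the total payoff are
$$J_i=\mathbb E\int_0^\tau e^{-qt}(C^i_t+\Lambda)\,dt,\qquad J=\sum_{i=1}^NJ_i .$$

**Definition 2.1.** A profile in $\Pi^N$ is an *equilibrium* if no entity can increase its payoff by changing to another strategy in $\Pi$. It is *symmetric* if $C^1=\dots=C^N$. It *abates* if, with positive probability, $S_t<N\bar c$ for some $t<\tau$.

Strategies are functions of the path of $X$, so the other entities react to a deviation through its effect on the budget. By local equivalence of the laws, no deviation leads to a budget history that is off the equilibrium path.

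We use the notation
$$\kappa=\sigma\sqrt{2q},\qquad \nu=\frac{\sigma}{\sqrt{2q}},\qquad \Theta=\mu+N\Lambda,$$
$$D(s)=\sqrt{(s-\mu)^2+\kappa^2},\qquad \phi(s)=\frac{D(s)-(s-\mu)}{\sigma^2}=\frac{2q}{D(s)+s-\mu}.$$
The function $\phi$ is $-\theta_1$ in [2]. Under a constant total rate $s$ we have $\mathbb Ee^{-q\tau}=e^{-\phi(s)x}$. Direct calculation gives
$$\tfrac{\sigma^2}{2}\phi^2+(s-\mu)\phi=q,\qquad \phi'=-\frac\phi D,\qquad |D'|<1,\qquad \phi D>q,\qquad \lim_{s\to\infty}s\phi(s)=q. \tag{2.1}$$

Let $R_i=\int_0^\tau e^{-qt}(C^i_t+\Lambda)\,dt$. Itô's formula for $e^{-qt}X_t$ yields
$$\sum_iR_i=x+\int_0^\tau e^{-qt}(\Theta-qX_t)\,dt+\sigma\int_0^\tau e^{-qt}\,dW_t . \tag{2.2}$$
In particular, $J\le x+\Theta^+/q$ for every profile.

To handle arbitrary equilibria we use continuation values, following Sannikov [13]. For $t\le\tau$ let
$$Y^i_t=\mathbb E\Big[\int_t^\tau e^{-q(u-t)}(C^i_u+\Lambda)\,du\,\Big|\,\mathcal F_t\Big].$$
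This process is bounded, non-negative and vanishes at $\tau$. The Brownian representation property is preserved under locally equivalent changes of measure. Hence there is a predictable process $Z^i$ with
$$dY^i_t=(qY^i_t-C^i_t-\Lambda)\,dt+\sigma Z^i_t\,dW_t,\qquad t<\tau. \tag{2.3}$$
One can read $Z^i$ as the value to entity $i$ of a unit of the common budget.

**Lemma 2.1.** *Fix a profile of strategies.*

*(a) Suppose entity $i$ changes to the strategy $C^i+\delta$, and let $\tilde{\mathbb E}$ be the resulting expectation. Then $\tilde{\mathbb E}\int_0^\tau e^{-qt}(Z^i_t)^2dt$ is bounded uniformly in $\delta$, and the payoff of $i$ changes by*
$$\tilde{\mathbb E}\int_0^\tau e^{-qt}\delta_t(1-Z^i_t)\,dt .$$

*(b) If $C^i$ is a best response among all strategies, then $Z^i_t\ge1$ almost everywhere on $\{C^i_t<\bar c,\ t<\tau\}$.*

*(c) Let $C^i\in\Pi$ be a best response within $\Pi$. Let $a\in(0,\bar c]$ and $T=\inf\{t:C^i_t<a\}$. Then for every stopping time $\rho\le\tau$,*
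$$\mathbb E\int_{T\wedge\rho}^{\rho}e^{-qt}(1-Z^i_t)\,dt\le0 .$$

The proof is given in the appendix. Parts (b) and (c) show the effect of the constraint. Restraint by a free entity requires $Z^i\ge1$ at every instant, whereas for a bound entity this is required only on average.

## 3. Equilibria in threshold strategies

An *abatement curve* is a non-decreasing, left-continuous function $c:(0,x]\to[0,\bar c]$, extended by zero to $(-\infty,0]$. It defines the *threshold strategy* $C_t=c(M_t)$, which lies in $\Pi$. This is the type of strategy found in [2].

The following inequality lets us compare a threshold strategy with every deviation in $\Pi$. Its proof uses a process of the kind introduced by Kennedy [10] and Azéma and Yor [3].

**Lemma 3.1.** *For every profile in $\Pi^N$ and every bounded Borel function $f\ge0$,*
$$\mathbb E\int_0^\tau e^{-qt}f(M_t)\frac{q}{\phi(S_t)}\,dt\le\int_0^xf(m)\,\mathbb Ee^{-q\tau_m}\,dm .$$
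*If all entities use threshold strategies, equality holds for every bounded Borel function $f$.*

*Proof.* For $y\ge0$ let $h(y,s)=\int_0^ye^{-\phi(s)u}du$. Then $h(0,s)=0$, $h_y(0,s)=1$ and $h_s\ge0$. By (2.1),
$$\tfrac{\sigma^2}{2}h_{yy}+(\mu-s)h_y-qh=-\frac q{\phi(s)} .$$
The process $H_t=h(X_t-M_t,S_t)$ is bounded, and
$$d(e^{-qt}H_t)=e^{-qt}\Big(-\frac{q}{\phi(S_t)}\,dt+|dM_t|-dA_t+\sigma h_y\,dW_t\Big).$$
Here $A$ collects the terms coming from changes of $S$. It is non-decreasing, because $S$ is non-increasing and $h_s\ge0$. For threshold strategies, $dS$ is carried by $\{X=M\}$, and $h(0,\cdot)\equiv0$, so $A$ is constant.

We have $e^{-q\tau_m}H_{\tau_m}=0$ for all $m\in[0,x]$. For $0\le a<b\le x$, integrate from $\tau_b$ to $\tau_a$ and take expectations. Since
$$\int_{\tau_b}^{\tau_a}e^{-qt}|dM_t|=\int_a^be^{-q\tau_m}dm,$$
both claims follow for $f=1_{(a,b]}$. Both sides define finite measures on $(0,x]$, so the claims hold for general $f$. ∎

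Given a curve $c$, let $v$ be the Lipschitz solution of
$$v'(m)=\phi(Nc(m))\,\big(c(m)+\Lambda-v(m)\big),\qquad v(0)=0. \tag{3.1}$$
Since $c$ is non-decreasing, variation of constants gives
$$0\le v(m)\le(c(m)+\Lambda)\Big(1-e^{-\int_0^m\phi(Nc(u))du}\Big).$$
Thus the right side of (3.1) is non-negative, and it is positive where $c>0$. Define
$$\psi(a)=a+\Lambda-D(Na).$$

**Proposition 3.2.** *If all entities use the curve $c$, each receives $v(x)/q$. This profile is an equilibrium if and only if, for all $m\in(0,x]$,*
$$v(m)\le\psi(c(m))\ \text{ when }c(m)<\bar c,\qquad v(m)\ge\psi(c(m))\ \text{ when }c(m)>0. \tag{3.2}$$

*Proof.* Put
$$F_m(a)=\phi\big(a+(N-1)c(m)\big)\,\big(a+\Lambda-v(m)\big),$$
so that $v'(m)=F_m(c(m))\ge0$. Let entity $i$ use any $C^i\in\Pi$ while the others use $c$. Integrating $d(e^{-qt}v(M_t))$ over $[0,\tau]$ gives
$$qJ_i-v(x)=\mathbb E\int_0^\tau e^{-qt}F_{M_t}(C^i_t)\frac{q}{\phi(S_t)}\,dt-\int_0^xF_m(c(m))\,\mathbb Ee^{-q\tau_m}\,dm. \tag{3.3}$$
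If $C^i$ comes from a curve $\tilde c$, the equality case of Lemma 3.1 turns this into
$$qJ_i-v(x)=\int_0^x\big[F_m(\tilde c(m))-F_m(c(m))\big]\,\mathbb Ee^{-q\tau_m}\,dm, \tag{3.4}$$
where the weights $\mathbb Ee^{-q\tau_m}$ are positive. Taking $\tilde c=c$ proves the first claim.

By (2.1), $F_m'(a)$ has the sign of
$$D\big(a+(N-1)c(m)\big)-a-\Lambda+v(m). \tag{3.5}$$
This expression is strictly decreasing in $a$, and at $a=c(m)$ it equals $v(m)-\psi(c(m))$. So (3.2) says that $c(m)$ maximizes $F_m$ on $[0,\bar c]$. In that case (3.3) and Lemma 3.1, with $f(m)=F_m(c(m))$, give $qJ_i\le v(x)$ for every $C^i\in\Pi$.

Conversely, suppose that (3.2) fails at $m_0$, and put $a_0=c(m_0)$.

Assume first that $a_0<\bar c$ and $v(m_0)>\psi(a_0)$. For small $\varepsilon>0$, (3.5) is positive whenever $a$ and $c(m)$ are within $\varepsilon$ of $a_0$ and $v(m)\ge v(m_0)-\varepsilon$. By left-continuity there is $m_1\in(0,m_0)$ with $c(m_1)>a_0-\varepsilon$ and $v(m_1)>v(m_0)-\varepsilon$. Take $\tilde c=c\vee(a_0+\varepsilon)$ on $(m_1,x]$ and $\tilde c=c$ elsewhere. Since $c$ and $v$ are non-decreasing, the integrand in (3.4) is non-negative, and it is positive on $(m_1,m_0]$. The deviation is therefore profitable.

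Assume next that $a_0>0$ and $v(m_0)<\psi(a_0)$. Take $\tilde c=c\wedge(a_0-\varepsilon)$ on $(0,m_0]$ and $\tilde c=c$ elsewhere. Where the curves differ, we have $a_0-\varepsilon<c(m)\le a_0$ and $v(m)\le v(m_0)$. For small $\varepsilon$, (3.5) is then negative for $a\in[\tilde c(m),c(m)]$. The curves differ on a left neighbourhood of $m_0$, so this deviation is profitable as well. ∎

We now solve (3.1) and (3.2). The function $\psi$ is strictly concave, with maximum over $\mathbb R$ at
$$c^\dagger=\frac1N\Big(\mu+\frac{\kappa}{\sqrt{N^2-1}}\Big),\qquad N\psi(c^\dagger)=\Theta-\kappa\sqrt{N^2-1}. \tag{3.6}$$
Let $\hat c$ be the point of $[0,\bar c]$ nearest to $c^\dagger$, and put
$$\hat\psi=\psi(\hat c)=\max_{[0,\bar c]}\psi,\qquad z_0=\frac1{\phi(0)}\log^+\frac{\Lambda}{D(0)} .$$

Suppose $\hat\psi>0$, and let $c_0=\min\{a\ge0:\psi(a)\ge0\}$. For $a\in[c_0,\hat c]$ define the threshold function
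$$z(a)=z_0+\zeta(Na)-\zeta(Nc_0),\qquad \zeta(s)=\nu\arctan\frac{s-\mu}{\kappa}-\frac{N-1}{N\phi(s)} . \tag{3.7}$$
With $\phi$ and $D$ evaluated at $Na$, we have
$$N\zeta'(Na)=\frac{N\sigma^2}{D^2}-\frac{N-1}{\phi D}=\frac{\psi'(a)}{\phi D}, \tag{3.8}$$
so $z$ is strictly increasing. Put $\hat b=z(\hat c)$ and
$$\big(\gamma(m),v_*(m)\big)=\begin{cases}\big(c_0,\ \Lambda(1-e^{-\phi(0)m})\big),&0\le m\le z_0,\\[2pt] \big(z^{-1}(m),\ \psi(z^{-1}(m))\big),&z_0\le m\le\hat b.\end{cases}$$
The two lines agree at $z_0$: either $z_0>0$ and $c_0=0$, or $z_0=0$ and $\psi(c_0)=0$. The function $v_*$ increases strictly from $0$ to $\hat\psi$. By (3.8), it solves (3.1) with $c=\gamma$.

**Theorem 3.3.** *If $\hat\psi\le0$, the only symmetric equilibrium in threshold strategies is $c\equiv\bar c$. If $\hat\psi>0$, the symmetric equilibria in threshold strategies are exactly the restrictions to $(0,x]$ of the curves*
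$$c_b(m)=\begin{cases}\gamma(m),&m\le b,\\ \bar c,&m>b,\end{cases}\qquad\text{where }b\in[0,\hat b]\text{ and }v_*(b)\ge\psi(\bar c).$$
*Under $c_b$ each entity receives $v_b(x)/q$, where $v_b=v_*$ on $[0,b]$ and*
$$v_b(x)=\bar c+\Lambda-\big(\bar c+\Lambda-v_*(b)\big)e^{-\phi(N\bar c)(x-b)},\qquad x\ge b. \tag{3.9}$$
*This payoff is non-decreasing in $b$, so $c_{\hat b}$ is the best of these equilibria.*

*Proof.* Each listed curve satisfies (3.2). Indeed, where $m\le b\wedge z_0$ the rate is zero and $v_b\le\psi(0)$. On $(z_0,b]$ we have $v_b=\psi(c_b)$, and above $b$ we have $v_b\ge v_*(b)\ge\psi(\bar c)$. If $\hat\psi\le0$ and $c\equiv\bar c$, then $v\ge0\ge\psi(\bar c)$.

Conversely, let $c$ satisfy (3.2). Put $b=\sup\{m\in(0,x]:c(m)<\bar c\}$, with $\sup\emptyset=0$. On $(0,b)$ we have $v\le\psi(c)$, with equality where $c>0$. Hence $v\le\hat\psi$ and $v'\ge(\phi D)(Nc)>q$ there. If $\hat\psi\le0$, this forces $b=0$.

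Let $\hat\psi>0$. If $c(m)>\hat c$ for some $m<b$, then $v=\psi(c)$ would be non-increasing on $(m,b)$, which is impossible. Therefore, on $(0,b)$,
$$c=\Gamma(v),\qquad\text{where }\Gamma(w)=\min\{a\ge0:\psi(a)\ge w\}.$$
So $v$ and $v_*$ both solve the autonomous equation
$$v'=\phi(N\Gamma(v))\,(\Gamma(v)+\Lambda-v),\qquad v(0)=0.$$
Its right side is continuous and positive on $[0,\hat\psi]$. Separation of variables gives $b\le\hat b$ and $v=v_*$ on $[0,b]$, and thus $c=\gamma$ on $(0,b]$. If $b<x$, letting $m\downarrow b$ in (3.2) gives $v_*(b)\ge\psi(\bar c)$. If $b=x$, then $c$ is the restriction of $c_{\hat b}$.

Finally, let $b<x$ and $k(a)=\phi(Na)(a+\Lambda-v_*(b))$. By (3.9), $\partial_bv_b(x)$ has the sign of $k(\gamma(b))-k(\bar c)$. The derivative $k'(a)$ has the sign of $D(Na)-N(a+\Lambda-v_*(b))$. This expression decreases in $a$, and at $a=\gamma(b)$ it is at most $(1-N)D(Na)<0$. Hence $\partial_bv_b(x)\ge0$. ∎

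**Remark 3.1.** No symmetric threshold equilibrium uses a rate in $(\hat c,\bar c)$. When $\bar c>\hat c$, abatement therefore begins with a collective jump from $\bar c$ to at most $\hat c$. For $\mu\ge0$, the total rate after this jump exceeds the drift by at most $\kappa/\sqrt{N^2-1}$, however large the capacity is.

For $N=1$ the function $\psi$ is increasing and the curve has no such jump. The second term of $\zeta$ then disappears and leaves an arctangent with inflection point at $\mu$, in agreement with the conjecture in [2]. ◇

**Remark 3.2.** If $\psi(\bar c)\le0<\hat\psi$, permanent full emission is also an equilibrium. The constraint makes abatement self-enforcing, but the entities still have to coordinate on the level $b$. ◇

## 4. Existence of equilibria with abatement

General strategies can condition abatement on the whole history, for instance on statistical evidence that the others have abated. The next theorem shows that, for symmetric equilibria and apart from the case $\hat\psi=0$, this does not enlarge the set of parameters for which abatement is possible. Its proof is in the appendix.

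**Theorem 4.1.** *If $\hat\psi>0$, there is a symmetric equilibrium that abates. If $\hat\psi<0$, no symmetric equilibrium abates. When $0\le c^\dagger\le\bar c$, the sign of $\hat\psi$ is that of*
$$\mu+N\Lambda-\sigma\sqrt{2q(N^2-1)} .$$

**Remark 4.1.** Let $\mu\ge0$ and $\bar c\ge c^\dagger$. For $\Lambda=0$, the critical number of entities is $\sqrt{1+\mu^2/(2q\sigma^2)}$. For $\Lambda\ge\sigma\sqrt{2q}$, any number of entities can sustain abatement. ◇

## 5. The best equilibrium payoff

We now bound the total payoff of an arbitrary equilibrium. By Lemma 2.1(c), once all entities have abated, $\sum_iZ^i$ must be at least $N$ on average. The shortfall from the cooperative bound then has volatility at least $(N-1)\sigma$ on average. A positive supermartingale can be that volatile only if it starts high enough, and an entropy function makes this quantitative. Discounted integrals of $Z^i$ play a similar role in contracts with persistent deviations, see DeMarzo and Sannikov [6].

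If $\Theta\le0$, then $J\le x$ by (2.2). We therefore consider $\Theta>0$.

**Theorem 5.1.** *Let $\Theta>0$ and $x\ge z_0$, and put $\ell=\min\{(N-1)\kappa,\Theta\}/q$.*

*(a) Every symmetric equilibrium satisfies*
$$J\le x-z_0+\frac\Theta q-\ell\,e^{-\phi(N\bar c)x}.$$

*(b) If $\bar c>\mu$, every equilibrium satisfies*
$$J\le x-z_0+\frac\Theta q-\ell\Big(e^{-\phi(\bar c)x}-\sqrt{2\eta}\Big),\qquad \eta=\frac{q\sqrt N}{(N-1)\sigma}\Big(x+\frac\Theta q+\nu\Big)\sqrt{\frac{x}{\bar c-\mu}} .$$

*Proof.* Put $Y=\sum_iY^i$ and $Z=\sum_iZ^i$. For $t\le\tau_{z_0}$ define the shortfall
$$L_t=X_t-z_0+\frac\Theta q-Y_t .$$
Since $Y_0=J$, we need a lower bound on $L_0$.

*Step 1: $L\ge\ell$ at time $\tau_{z_0}$.* If $z_0=0$, the value there is $\Theta/q\ge\ell$. Otherwise let
$$U(y)=\frac{N\Lambda}{q}\big(1-e^{-\phi(0)y}\big)+\frac{D(0)+\mu}{2q}$$
up to the point $y_1$ where $U'=1$, and continue $U$ with slope one. We have $y_1>z_0$, because the displayed function has slope $N\phi(0)D(0)/q>1$ at $z_0$. Also $U(y_1)=\Theta/q$, $U\ge0$ and $U'\ge1$. Consequently, for $s\ge0$ and $y\ne y_1$,
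$$\tfrac{\sigma^2}2U''+(\mu-s)U'-qU+s+N\Lambda\le0 .$$
Itô's formula gives $Y_t\le U(X_t)$. At $\tau_{z_0}$ we obtain
$$L\ge\frac\Theta q-U(z_0)=\frac{ND(0)}q-\frac{D(0)-\mu}{2q}\ge\frac{(N-1)D(0)}q\ge\ell .$$

*Step 2: an entropy estimate.* By (2.3),
$$dL_t=q\big(L_t-(X_t-z_0)\big)\,dt+\sigma(1-Z_t)\,dW_t .$$
For every stopping time $T\le\tau_{z_0}$ it follows that
$$e^{-qT}L_T=\mathbb E\Big[\int_T^{\tau_{z_0}}qe^{-qt}(X_t-z_0)\,dt+e^{-q\tau_{z_0}}L_{\tau_{z_0}}\,\Big|\,\mathcal F_T\Big],$$
where discounted terms are zero at infinite times. Hence $L$ is strictly positive, and
$$L_0\ge\mathbb E\,e^{-qT}L_T . \tag{5.1}$$

Define
$$G(l)=1-\frac l\ell+\frac l\ell\log\frac l\ell\quad(0<l\le\ell),\qquad G(l)=0\quad(l\ge\ell).$$
On $(0,\ell)$ we have $0<G<1$, $G'<0$, $G''=1/(\ell l)$ and $lG'-G=l/\ell-1$. While $L<\ell$, the drift of $e^{-qt}G(L_t)$, divided by $e^{-qt}$, is therefore at least
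$$-q+\frac1\ell\Big(qL+\frac{\sigma^2(Z-1)^2}{2L}\Big)\ \ge\ -q+\frac\kappa\ell\,|Z-1|\ \ge\ \frac{q}{N-1}(Z-N).$$
The first step is the arithmetic-geometric mean inequality, and the second uses $\kappa/\ell\ge q/(N-1)$.

Let $\rho=\inf\{t\ge T:L_t\ge\ell\}$. By Step 1, $\rho\le\tau_{z_0}$. Moreover $e^{-q\rho}G(L_\rho)=0$. Itô's formula, localization and dominated convergence give
$$\mathbb E\,e^{-qT}G(L_T)\le\frac q{N-1}\,\mathbb E\int_T^\rho e^{-qt}(N-Z_t)\,dt . \tag{5.2}$$

*Step 3: the equilibrium conditions.* Choose
$$T_i=\tau_{z_0}\wedge\inf\{t:C^i_t<\bar c\},\qquad T=\max_iT_i .$$
Lemma 2.1(c) gives $\mathbb E\int_{T_i}^\rho e^{-qt}(1-Z^i_t)\,dt\le0$. Summing over $i$, we get
$$\mathbb E\int_T^\rho e^{-qt}(N-Z_t)\,dt\le\sum_i\mathbb E\int_{T_i}^Te^{-qt}|Z^i_t|\,dt . \tag{5.3}$$
Before $T$ we have $S_t\ge s$, where $s=N\bar c$ in case (a) and $s=\bar c$ in case (b). So $e^{-qt-\phi(s)X_t}$ is a bounded submartingale up to $T$, and
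$$\mathbb Ee^{-qT}\ge e^{-\phi(s)x}. \tag{5.4}$$

In case (a) all $T_i$ equal $T$. Then (5.2) and (5.3) give $L_T\ge\ell$ on $\{T<\infty\}$, and the claim follows from (5.1) and (5.4).

In case (b), optional stopping for $X$ gives $\mathbb ET\le x/(\bar c-\mu)$. By (2.3),
$$\sigma^2\,\mathbb E\int_0^\tau e^{-2qt}(Z^i_t)^2dt=\operatorname{Var}R_i\le\|R_i\|_2^2 .$$
The $R_i$ are non-negative, so (2.2) yields
$$\sum_i\|R_i\|_2\le\sqrt N\,\Big\|\sum_iR_i\Big\|_2\le\sqrt N\Big(x+\frac\Theta q+\nu\Big).$$
Applying the Cauchy–Schwarz inequality in (5.3) and using (5.2), we find $\mathbb Ee^{-qT}G(L_T)\le\eta$. Since $G''\ge\ell^{-2}$ on $(0,\ell)$, we have $G(l)\ge\frac12\big((1-l/\ell)^+\big)^2$. Hence
$$\mathbb E\,e^{-qT}(1-L_T/\ell)^+\le\sqrt{2\eta}.$$
Together with (5.1) and (5.4), this proves (b). ∎

The best threshold equilibrium nearly attains this bound. Put
$$\overline J(x)=x-z_0+\frac{(\Theta-(N-1)\kappa)^+}{q}.$$

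**Corollary 5.2.** *Let $\mu\ge0$ and $x\ge z_0+2\nu$.*

*(a) Let $J^*$ be the supremum of $J$ over all equilibria. Then*
$$\overline J(x)-3\nu\le\liminf_{\bar c\to\infty}J^*\le\limsup_{\bar c\to\infty}J^*\le\overline J(x).$$
*The lower bound holds already for the best equilibrium of Theorem 3.3.*

*(b) For fixed $\bar c$ and $N\to\infty$, the supremum of the payoff per entity over all symmetric equilibria converges to $(\Lambda-\kappa)^+/q$.*

*Proof.* The upper bounds follow from Theorem 5.1, or from (2.2) if $\Theta=0$. For the lower bounds, note that $\hat c=c^\dagger$ once $\bar c$ or $N$ is large.

(a) Suppose $\hat\psi\le0$. Then $z_0=0$ and $\Theta\le\kappa\sqrt{N^2-1}$, so $\overline J(x)\le x+\kappa/q=x+2\nu$. Full emission is an equilibrium, and its total payoff tends to $x$.

Suppose $\hat\psi>0$, and let $\alpha=\arcsin(1/N)\le\pi/6$. By (3.8), $\zeta$ increases on $(-\infty,Nc^\dagger]$. Its limit at $-\infty$ is $-\nu\pi/2$, and its value at $Nc^\dagger$ is $\nu(\alpha-\cos\alpha)$. Thus
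$$\hat b-z_0\le\nu\big(\tfrac\pi2+\alpha-\cos\alpha\big)<2\nu, \tag{5.5}$$
and $x\ge\hat b$. By (3.6) and (3.9), the total payoff of $c_{\hat b}$ tends to
$$x-\hat b+\frac{\Theta-\kappa\sqrt{N^2-1}}{q}.$$
Since $N-\sqrt{N^2-1}=\tan(\alpha/2)\ge\alpha/2$, this falls short of $\overline J(x)$ by
$$\hat b-z_0+2\nu\big(1-\tan\tfrac\alpha2\big)\le\nu\big(\tfrac\pi2+2-\cos\alpha\big)<3\nu .$$

(b) If $\hat\psi>0$, then $x\ge\hat b$ by (5.5), so $c_{\hat b}$ pays each entity at least $\hat\psi/q$. By (3.6), $\hat\psi\to\Lambda-\kappa$. Payoffs are non-negative, so the claim follows. ∎

**Remark 5.1.** For $\mu\ge0$ we have $z_0\le\nu\log^+(\Lambda/\kappa)$. As $\sigma\to0$, both bounds in (a) therefore tend to $x+\Theta/q$, which no profile can exceed. ◇

## 6. Exemptions from the constraint

Let entities $1,\dots,n$ be *exempt*, where $2\le n\le N$. They may use, and deviate to, arbitrary strategies, while the others remain restricted to $\Pi$. The case $n=N$ is the unconstrained game. The following result is in the spirit of [12] and [14], and is proved in the appendix.

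**Theorem 6.1.** *Let $\mu\ge0$.*

*(a) If $(n-1)\bar c>n(\mu+\Lambda)$, every equilibrium satisfies*
$$\sum_{i\le n}J_i\le\frac{\bar c+n\Lambda}{\bar c-\mu}\,x .$$

*(b) If $n=N$ and $(N-1)\bar c>\mu+\Lambda$, every symmetric equilibrium satisfies*
$$J_i\le\frac{\bar c+\Lambda}{N\bar c-\mu}\,x .$$

*(c) As $\bar c\to\infty$, we have $\mathbb E\int_0^\tau e^{-qt}dt\to0$ uniformly over all equilibria. Hence $\tau\to0$ in probability, and the total payoff of all $N$ entities satisfies $\limsup J\le x$.*

Equilibria exist in these regimes. If $(N-1)\bar c>\mu+\Lambda$, full emission has $Z^i\le(\bar c+\Lambda)\phi(N\bar c)/q<1$, so it is an equilibrium by Lemma 2.1(a).

**Remark 6.1.** The benefit of the constraint does not depend on letting $\bar c\to\infty$. Suppose $\mu\ge0$, $\Theta>0$ and $(N-1)\bar c>N(\mu+\Lambda)$. By part (a), every unconstrained equilibrium has $J<Nx$, for every $\sigma$. With the constraint and small $\sigma$, the equilibrium $c_{\hat b}$ has
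$$J\ge\frac{\Theta-\kappa\sqrt{N^2-1}}q .$$
Taking $x$ and then $\sigma$ small, we see that the constraint can raise the best equilibrium payoff by an arbitrarily large factor. ◇

## 7. Numerical illustrations

We give each entity the parameters of the first example in [2], namely $q=0.1$, $\Lambda=1.5$ and $\bar c=2$. The entities share a budget with $\mu=\sigma=1$ and $x=5$. Then $\kappa\approx0.447$ and $z_0\approx0.150$.

The table evaluates the formulas above. The last three columns are payoffs per entity, and the last two are upper bounds over all symmetric equilibria.

| $N$ | Level $\hat b$ of the collective cut | Total rate before → after the cut | Equilibrium $c_{\hat b}$ | Bound with the constraint, Theorem 5.1(a) | Bound without it, Theorem 6.1(b) |
|---|---|---|---|---|---|
| 3 | 1.69 | 6 → 1.16 | 15.45 | 17.26 | 3.50 |
| 5 | 1.36 | 10 → 1.09 | 13.50 | 14.59 | 1.95 |
| 10 | 1.15 | 20 → 1.04 | 12.02 | 12.57 | 0.93 |
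| $\infty$ | 0.96 | ∞ → 1.00 | 10.53 | 10.53 | 0 |

Three entities, for example, emit at full capacity until the budget falls to $1.69$. They then cut their rates by about 81%, reduce them further at each new record low, and reach zero if the budget falls to $0.15$. Each earns more than four times what any symmetric equilibrium of the unconstrained game provides. For ten entities the factor is about thirteen, and no symmetric equilibrium of the constrained game improves on $c_{\hat b}$ by more than 5%.

## 8. Conclusion

For a shared Brownian budget, the ratcheting-down constraint can be worth much more than it costs. With non-negative drift, large capacity and small noise, it supports an explicit equilibrium close to the cooperative optimum. If two or more entities are exempt, every equilibrium depletes the budget almost immediately as the capacity grows.

Several questions remain open. We have not treated the case of exactly one exempt entity, nor randomized strategies. Theorem 4.1 covers neither asymmetric equilibria nor the case $\hat\psi=0$. It would also be interesting to close the gap of $3\nu$ in Corollary 5.2, and to allow entities of different sizes.

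## 9. Appendix

*Proof of Lemma 2.1.* (a) Under the new law, $\sigma\,dW=\sigma\,d\tilde W-\delta\,dt$ for a Brownian motion $\tilde W$. Dropping the index $i$, we have
$$dY=(qY-C-\Lambda-\delta Z)\,dt+\sigma Z\,d\tilde W .$$
The processes $Y$, $C$ and $\delta$ are bounded. So the drift of $e^{-qt}Y_t^2$ is at least $e^{-qt}(\sigma^2Z_t^2/2-K)$, with a constant $K$ independent of $\delta$. Localization gives the uniform bound. We may therefore take expectations in Itô's formula for $e^{-qt}Y_t$, which gives
$$Y_0=\tilde{\mathbb E}\int_0^\tau e^{-qt}(C_t+\Lambda+\delta_tZ_t)\,dt .$$
Subtracting this from the new payoff proves the formula.

(b) Apply (a) with $\delta=(\bar c-C)1_{\{Z<1\}}$ before $\tau$, and use the local equivalence of the laws.

(c) Let
$$\delta^\varepsilon_t=\min\{\varepsilon,(a-C_t)^+\}\,1_{\{t<\rho\}}.$$
The map $c\mapsto c+\min\{\varepsilon,(a-c)^+\}$ is continuous and non-decreasing, is at least $c$, and maps $[0,\bar c]$ into itself. Hence $C+\delta^\varepsilon\in\Pi$. Writing $\mathbb E^\varepsilon$ for the resulting expectation, (a) gives
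$$\mathbb E^\varepsilon\int_0^\tau e^{-qt}\,\frac{\delta^\varepsilon_t}{\varepsilon}\,(1-Z_t)\,dt\le0 .$$
As $\varepsilon\downarrow0$, the ratio $\delta^\varepsilon_t/\varepsilon$ converges boundedly to $1_{\{C_t<a,\ t<\rho\}}$. For fixed $k$, the Girsanov densities on $\mathcal F_k$ tend to $1$ in $L^2(\mathbb P)$, so the contribution of $[0,k]$ converges. By the uniform bound in (a) and the Cauchy–Schwarz inequality, the contribution of $[k,\infty)$ is $O(e^{-qk/2})$, uniformly in $\varepsilon$. Let $\varepsilon\downarrow0$ and then $k\to\infty$. ∎

*Proof of Theorem 4.1.* If $\hat\psi>0$, then $\hat b>0$ and $c_0<\bar c$. So $c_{\hat b}(m)<\bar c$ for small $m>0$, and this equilibrium abates. The last assertion of the theorem is (3.6).

Let $\hat\psi<0$, and suppose that a symmetric equilibrium with common strategy $C$ abates. We examine it near the lowest rate it uses. Put
$$c_*=\sup\big\{a\in[0,\bar c]:\ \mathbb P(C_t\ge a\text{ for all }t<\tau)=1\big\}<\bar c .$$
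Write $r=c_*+\Lambda$, $\phi=\phi(Nc_*)$ and $D=D(Nc_*)$. Since $\psi(c_*)<0$, we have $r<D$.

For $0<\varepsilon<\bar c-c_*$, let
$$T=\tau\wedge\inf\{t:C_t<c_*+\varepsilon\},\qquad \langle\xi\rangle=\mathbb E\int_T^\tau e^{-qt}\xi_t\,dt .$$
By the definition of $c_*$, we have $\langle1\rangle>0$, and $0\le C_t-c_*\le\varepsilon$ on $(T,\tau)$. Below, $K$ denotes constants that do not depend on $\varepsilon$.

Let $\mathcal A=\frac{\sigma^2}2\partial_{yy}+(\mu-Nc_*)\partial_y-q$, and define
$$f(y)=\frac{1-e^{-\phi y}}q,\qquad g(y)=f(y)-\frac{r}{qD}\,\phi y\,e^{-\phi y}.$$
Both functions vanish at zero and are bounded with bounded derivatives. They satisfy
$$\mathcal Af=-1,\qquad \mathcal Ag=-(1-rf'),\qquad g\ge(1-r/D)f,$$
where the inequality follows from $ue^{-u}\le1-e^{-u}$. Itô's formula on $[T,\tau]$ gives
$$\mathbb Ee^{-qT}f(X_T)=\big\langle1+N(C-c_*)f'(X)\big\rangle\ge\langle1\rangle,$$
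$$\mathbb Ee^{-qT}g(X_T)=\big\langle1-rf'(X)+N(C-c_*)g'(X)\big\rangle .$$
Consequently,
$$\langle1-rf'(X)\rangle\ge(1-r/D-K\varepsilon)\,\langle1\rangle . \tag{9.1}$$

It remains to compare $Z^1$ with $rf'(X)$. Put $\Delta=Y^1-rf(X)$ and $\xi=Z^1-rf'(X)$. Then $\Delta$ is bounded, vanishes at $\tau$, and satisfies
$$d\Delta=(q\Delta+\beta)\,dt+\sigma\xi\,dW,\qquad \beta=(C-c_*)\big(Nrf'(X)-1\big).$$
On $(T,\tau)$ we have $|\beta|\le K\varepsilon$. Itô's formula for $e^{-qt}\Delta_t^2$ gives
$$0=\mathbb Ee^{-qT}\Delta_T^2+\langle q\Delta^2+2\beta\Delta+\sigma^2\xi^2\rangle\ge\sigma^2\langle\xi^2\rangle-\frac{\langle\beta^2\rangle}q .$$
By the Cauchy–Schwarz inequality, $\langle|\xi|\rangle\le K\varepsilon\langle1\rangle$. With (9.1), this yields $\langle1-Z^1\rangle>0$ for small $\varepsilon$. That contradicts Lemma 2.1(c) with $a=c_*+\varepsilon$ and $\rho=\tau$. ∎

*Proof of Theorem 6.1.* (a) Let $Y$, $Z$ and $Q$ be the sums of $Y^i$, $Z^i$ and $C^i$ over the exempt entities. Let $B=S-Q$ be the total rate of the others. Put
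$$p=\frac{\bar c+n\Lambda}{\bar c-\mu}\in[1,n),\qquad \Delta=pX-Y .$$
Since $p\mu+n\Lambda=(p-1)\bar c$, we have
$$d\Delta=\big[(p-1)(\bar c-Q)-pB-qY\big]dt+\sigma(p-Z)\,dW .$$
On $\{Q<\bar c\}$ no exempt entity emits at full capacity, so $Z\ge n$ there by Lemma 2.1(b).

Choose $\varepsilon>0$ with
$$4\varepsilon(p-1)\bar c\le\sigma^2(n-p)^2, \tag{9.2}$$
and let $h(y)=1-e^{-y/\varepsilon}$. We claim that $h(\Delta)+Yh'(\Delta)\ge0$. This is clear when $\Delta\ge0$. When $\Delta<0$, it follows from $Y\ge-\Delta$ and the concavity of $h$.

The drift of $e^{-qt}h(\Delta_t)$, divided by $e^{-qt}$, is therefore at most
$$h'(\Delta)\Big[(p-1)(\bar c-Q)-\frac{\sigma^2(Z-p)^2}{2\varepsilon}\Big]\le-\frac{\sigma^2(n-p)^2}{4\varepsilon^2}\,e^{-\Delta/\varepsilon}\,1_{\{Q<\bar c\}} .$$
The process $h(\Delta)$ is bounded and vanishes at $\tau$. Hence
$$0\le\frac{\sigma^2(n-p)^2}{4\varepsilon^2}\,\mathbb E\int_0^\tau e^{-qt}e^{-\Delta_t/\varepsilon}1_{\{Q_t<\bar c\}}\,dt\le h(\Delta_0)\le1 . \tag{9.3}$$
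In particular $\Delta_0\ge0$, which is (a).

(b) In a symmetric equilibrium with $n=N$, we have $Z\ge N$ on the larger set $\{Q<N\bar c\}$. The argument for (a) therefore applies with $N\bar c$ in place of $\bar c$.

(c) For each $t$ and each exempt entity $i$, almost surely on $\{t<\tau\}$,
$$Y^i_t\ge\frac{\bar c}q\Big(1-e^{-\phi(n\bar c+B_t)X_t}\Big). \tag{9.4}$$
Indeed, on the event where this fails, entity $i$ could emit at rate $\bar c$ from time $t$ on. Since $B$ is non-increasing, the total rate would stay at most $n\bar c+B_t$. The conditional payoff of $i$ would then be at least the right side of (9.4). In equilibrium, that event must therefore be null.

As $\bar c\to\infty$, we have $p\to1$ and $(p-1)\bar c\to\mu+n\Lambda$. So every sufficiently small $\varepsilon$ satisfies (9.2) for all large $\bar c$. Fix such an $\varepsilon$ and a number $k>0$. On $\{X_t\le k,\ S_t<\sqrt{\bar c}\}$, inequality (9.4) gives
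$$\Delta_t\le\sup_{0\le y\le k}\Big[py-\frac{n\bar c}q\Big(1-e^{-\phi(n\bar c+\sqrt{\bar c})\,y}\Big)\Big].$$
The right side tends to zero by (2.1). For large $\bar c$ we thus have $\Delta_t\le\varepsilon$ and $Q_t<\bar c$ on this set, and (9.3) bounds the discounted time spent in it.

For the remaining time we use Markov's inequality together with
$$\mathbb E\int_0^\tau e^{-qt}(S_t+qX_t)\,dt\le x+\frac\mu q,$$
which follows from (2.2). Altogether, every equilibrium satisfies
$$\mathbb E\int_0^\tau e^{-qt}dt\le\frac{4e\,\varepsilon^2}{\sigma^2(n-p)^2}+\Big(x+\frac\mu q\Big)\Big(\frac1{\sqrt{\bar c}}+\frac1{qk}\Big).$$
Let $\bar c\to\infty$, and then $\varepsilon\to0$ and $k\to\infty$. This proves the first assertion. Finally, (2.2) gives $J\le x+\Theta\,\mathbb E\int_0^\tau e^{-qt}dt$, which proves the bound on $J$. ∎
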